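# The Fluted Fragment over Universal Classes of Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that satisfiability and finite satisfiability for the fluted fragment with equality, counting and one transitive relation remain decidable when that relation is constrained by any universal first-order sentence. The sentence may use unary predicates, and further binary predicates that do not occur in the fluted formula. The result follows from a dichotomy for all such universal conditions on finitely many distinguished binary relations. If the models of the condition do not contain arbitrarily long successor paths definable with a fixed number of colours, both problems are decidable under every universal strengthening of the condition. Otherwise, a single strengthening makes both undecidable, already for two-variable fluted formulas.

## 1 Introduction

In the *fluted fragment*, $\mathcal{FL}$, every predicate takes as its arguments the most recently quantified variables, in the order of their quantification. We write $\mathcal{FLC}$ for its extension with equality and counting quantifiers. For example:

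*No task precedes every inspection*
$$\forall x_1(\mathrm{task}(x_1)\to\exists x_2(\mathrm{inspection}(x_2)\wedge\neg T(x_1,x_2)))\tag{1}$$

*Every task is reported by some worker to at least two managers*
$$\forall x_1(\mathrm{task}(x_1)\to\exists x_2(\mathrm{worker}(x_2)\wedge\exists^{\ge2}x_3(\mathrm{manager}(x_3)\wedge\mathrm{rep}(x_1,x_2,x_3)))).\tag{2}$$

The precedence relation $T$ in (1) ought to be transitive. Depending on the application, it ought also to be a linear order, a forest, an interval order or an order of bounded width. The usual axioms for these properties are universal sentences, and they are not fluted.

The fragment originates with Quine and received its present form from Purdy [16]. Its satisfiability problem is decidable but non-elementary [12], and it stays decidable with counting [11]. Pratt-Hartmann and Tendera [13] showed that $\mathcal{FL}$ with one transitive relation has the finite model property, whereas three transitive relations, or two together with equality, give undecidability. They later extended the decidability result for one transitive relation to equality [14] and to counting [15]. Recently, Michaliszyn [9] proved that satisfiability for two-variable logic with one transitive relation is decidable. These results concern the class of *all* transitive relations. Their proofs build a new transitive relation from a finite certificate, and the new relation need not inherit further properties of the old one.

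More is known for modal logic, which translates into $\mathcal{FL}$. A universal condition on frames can make modal logic undecidable [6], but Michaliszyn and Otop [10] proved that this never happens if the frames are transitive. In modal logic, every witness lies among the successors of the element that requires it. A fluted formula such as (1) can also demand witnesses among the non-successors, and with counting it can demand several.

This paper asks whether the decidability of fluted logic with transitivity is equally robust, and which property of transitivity is responsible. The answer depends on one kind of configuration. A *thread* is a coloured sequence of elements in which the successor of each element is singled out by its colour and by the distinguished relations leading to it. A universal condition is *tame* if, for each number of colours, the threads in its models have bounded length. We consider conditions whose predicates have arity at most two, and which share with the fluted formula only unary predicates and the distinguished binary ones. We prove the following.

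- Over a tame condition, satisfiability and finite satisfiability for $\mathcal{FLC}$ are decidable. Moreover, if a finite frame carries a model, then so does a subframe of computably bounded size (Theorems 7 and 10).
- A condition that is not tame has a universal strengthening over which both problems are undecidable for two-variable $\mathcal{FL}$ (Theorem 11).
- Transitivity of one distinguished relation is tame. Hence both problems are decidable for $\mathcal{FLC}$ over every class of transitive frames defined by a universal sentence (Theorem 14).

The last result extends the decidability statements of [10, 13, 14, 15], though not their complexity bounds. Its analogue for two-variable logic is false (Section 5).

Several tools are borrowed. Variable elimination follows [11, 12, 13]. We use attractors, as in games on graphs, and contraction of cycles, as in Edmonds' branching algorithm [3]. The passage from models of bounded clique-width to Rabin's theorem is standard [1, 4]. Paths play a similar role as obstructions in the theorem of Galvin, Rival and Sands [5] and in work on well-quasi-ordered graph classes [2]. The main new ingredients are Lemmas 4 and 5, which turn a hypothesis about paths into a bound on branching systems of witnesses.

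## 2 Preliminaries

Signatures are finite and relational. Fix variables $x_1,x_2,\dots$. The formulas of *level* $m$ are:

- the atoms $p(x_l,\dots,x_m)$ with a contiguous, possibly empty, list of arguments;
- the atom $x_{m-1}=x_m$, if $m\ge2$;
- the formulas $\exists^{\ge k}x_{m+1}\,\psi$, where $k\ge1$ and $\psi$ has level $m+1$;
- Boolean combinations of formulas of level $m$.

The sentences of $\mathcal{FLC}$ are the formulas of level $0$. In $\mathcal{FL}$, equality is absent and $k$ is always $1$. The two-variable part of $\mathcal{FL}$ is $\mathcal{FL}^2$.

Fix a finite set $\sigma$ of *distinguished* binary predicates. A *frame condition* is a universal first-order sentence $\Theta$, possibly with equality, whose predicates are unary or binary. Its binary predicates outside $\sigma$ are *hidden*. A *strengthening* of $\Theta$ is a frame condition $\Theta\wedge\Theta'$. It may have new unary and hidden predicates, but $\sigma$ does not change. The *(finite) satisfiability problem over* $\Theta$ asks, given a sentence $\varphi$ containing no hidden predicates, whether $\varphi\wedge\Theta$ has a (finite) model. The sentence $\varphi$ may contain any other predicates, of any arity.

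For elements $a,b$ of a structure $\mathfrak A$, put $e(a,b)=\{R\in\sigma\mid\mathfrak A\models R[a,b]\}$. A *$c$-thread of length $\ell$* is a sequence of distinct elements $a_0,\dots,a_\ell$, coloured by a function $\gamma$ with at most $c$ values, such that
$$(\gamma(a_t),\,e(a_s,a_t))\ne(\gamma(a_{s+1}),\,e(a_s,a_{s+1}))\qquad\text{whenever } s<\ell \text{ and } t\notin\{s,s+1\}.$$
A thread remains a thread if we refine the colouring or pass to an initial segment.

We call $\Theta$ *tame* if for each $c$ there is an $\ell\ge1$ such that no model of $\Theta$ contains a $c$-thread of length $\ell$. Otherwise $\Theta$ is *wild*. Strengthenings of tame conditions are tame. For tame $\Theta$, let $\ell_\Theta(c)$ be the least such $\ell$. This number is computable from $\Theta$ and $c$: since $\Theta$ is universal, threads of length $\ell$ need only be sought in structures of size $\ell+1$.

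A sentence is in *normal form* if it has only unary and distinguished predicates and is of the shape
$$\Psi\ \wedge\ \bigwedge_{i=1}^n\forall x\big(p_i(x)\to\exists^{\ge k_i}y\ \eta_i(x,y)\big).\tag{3}$$
Here $n,k_i\ge1$, the sentence $\Psi$ is universal (and need not be fluted), and each $\eta_i$ is a Boolean combination of atoms $q(y)$, $x=y$ and $R(x,y)$ with $R\in\sigma$. Because $\Theta$ may forbid the duplication of elements, we need a reduction that leaves the domain unchanged.

**Lemma 1.** *From an $\mathcal{FLC}$-sentence $\varphi$ one can compute a normal-form sentence $\varphi^*$ such that a structure interpreting $\sigma$ and the unary predicates of $\varphi$ expands to a model of $\varphi$ if and only if it expands to a model of $\varphi^*$.*

*Proof.* Let $\varphi$ use at most $m\ge2$ variables. Name its quantified subformulas by fresh predicates, innermost first. We obtain a conjunction of a propositional formula and sentences
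$$\forall x_1\cdots x_r\big(p(x_1,\dots,x_r)\leftrightarrow\exists^{\ge k}x_{r+1}\,\theta\big),\tag{4}$$
with $0\le r<m$ and $\theta$ quantifier-free. The non-distinguished $m$-ary predicates occur only in the formulas $\theta$ of conjuncts with $r=m-1$. Let $M$ exceed the sum of the thresholds $k$ in these conjuncts. Let $\tau$ range over the maximal consistent conjunctions of literals formed from the remaining atoms of these $\theta$.

Fix the other predicates and an $(m-1)$-tuple $\bar a$. To satisfy these conjuncts at $\bar a$, we must choose the values of the non-distinguished $m$-ary predicates on all tuples $\bar ab$. The choices for different $\bar a$ are independent. Given a successful choice, mark $k$ witnesses $b$ for each conjunct with $p(\bar a)$ true, and all witnesses for each conjunct with $p(\bar a)$ false. Fewer than $M$ elements are marked, and omitting or repeating unmarked elements does not affect success.

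So the existence of a successful choice depends only on the values $p(\bar a)$ and on the numbers $|\{b\mid\tau(\bar a,b)\}|$ truncated at $M$. It can be tested by exhaustive search. We may therefore replace these conjuncts by $\forall x_1\cdots x_{m-1}\Phi$, where $\Phi$ is a Boolean combination of the atoms $p(x_1,\dots,x_{m-1})$ and formulas $\exists^{\ge j}x_m\tau$ with $j\le M$.

If $m\ge3$, then $\tau$ does not contain $x_1$. Name each $\exists^{\ge j}x_m\tau$ by a fresh predicate of $x_2,\dots,x_{m-1}$, and lower the indices in its definition by one. This gives an $\mathcal{FLC}$-sentence with $m-1$ variables, and we repeat.

After the step for $m=2$, all binary predicates are distinguished. Return to the form (4). Replace proposition letters by unary predicates, adding universal conjuncts that make them constant. Finally, split each biconditional into two implications. The one saying that there are fewer than $k$ witnesses is equivalent to a universal sentence. ∎

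Fresh predicates are always chosen not to occur in $\Theta$.

## 3 The decidability of fluted logic over tame classes

A universal condition survives passage to substructures, so we ask how much of a model can be discarded without losing witnesses. We study this question abstractly, first for finite sets and then for compact spaces. The first case is applied to finite models, and the second to spaces of types.

### 3.1 Finite networks

A *network* on a set $X$ is a set of *rules* $(u,B)$, where $u\in X$ and $\emptyset\ne B\subseteq X$. We call this a rule *at* $u$ with *body* $B$. It says that if $u$ is kept, then some member of $B$ must be kept. A set $Y$ is *self-sufficient* if the body of every rule at a point of $Y$ meets $Y$. A set $D$ is *entered* if some rule $(u,B)$ has $u\notin D$ and $B\subseteq D$. Thus $D$ is entered exactly when its complement is not self-sufficient.

A *walk* of length $\ell$ consists of points $u_0,\dots,u_\ell$ and rules $(u_s,B_s)$, for $s<\ell$, with $u_{s+1}\in B_s$. It is *induced* if $u_t\in B_s$ holds only for $t=s+1$. The points of an induced walk are distinct.

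Fix $n\ge2$ and $k,d\ge1$. An *$(n,k,d)$-network* is one satisfying the following conditions.

**(N1)** For each $u$ there are $n$ sets such that every body at $u$ results from one of them by deleting fewer than $k$ points.

**(N2)** There is no induced walk of length $d$, and hence no longer one.

Both conditions survive discarding rules. They also survive *restriction* to a self-sufficient set $Y$, where we keep the rules at points of $Y$ and intersect their bodies with $Y$. In Sections 3.1 and 3.2, all networks are $(n,k,d)$-networks.

Put $\mu=nk$. At most $\mu$ bodies at any one point are pairwise disjoint. Indeed, if disjoint bodies come from the same set in (N1), then all but the first lie among the fewer than $k$ points deleted to form the first. Define
$$N_0=1,\qquad N_{j+1}=(\mu N_j)^d,\qquad N=N(n,k,d)=N_d.$$

A set $D$ *drains to* $O\subseteq D$ if its points can be given ranks in $\mathbb N$ so that $O$ is the set of points of rank $0$, and every other point of $D$ has a rule whose body consists of points of $D$ of lower rank.

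**Lemma 2.** *Let $D_0,\dots,D_\ell$ be non-empty and pairwise disjoint, and let $D_j$ drain to $O_j$. Suppose that for $j\ge1$ every point of $O_j$ has a rule with body included in $D_{j-1}$. Then $\ell<d$.*

*Proof.* Compare points first by the index $j$ and then by rank. For each point of $D_j\setminus O_0$, select a rule whose body consists of smaller points of $D_j\cup D_{j-1}$. Take a shortest walk from $D_\ell$ to $O_0$ using selected rules. Its length is at least $\ell$. We cannot have $u_t\in B_s$ for $t\le s$, since the walk descends, nor for $t>s+1$, since it is shortest. So it is induced. ∎

A *cluster* is a finite non-empty set $S$ that drains to $\{s\}$ for every $s\in S$. Singletons are clusters. For disjoint clusters, write $S\to S'$ if some rule at a point of $S$ has its body included in $S'$. By concatenating rankings, we see that the union of two intersecting clusters is a cluster, and so is the union of pairwise disjoint clusters forming a $\to$-cycle.

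**Lemma 3.** *Let $\mathcal K$ be a family of pairwise disjoint clusters, each of size at most $M$, with no $\to$-cycle. Then every $\to$-path in $\mathcal K$ has fewer than $d$ arrows, and the members of $\mathcal K$ reachable from any given member contain at most $(\mu M)^d$ points in total.*

*Proof.* The first claim follows from Lemma 2. At most $\mu M$ arrows leave any member, so the number of points is at most $M\sum_{j<d}(\mu M)^j\le(\mu M)^d$. ∎

A finite network is *rooted at* $z$ if every non-empty set not containing $z$ is entered. Its maximal clusters partition it and form no $\to$-cycle, and each of them, except possibly that of $z$, has an incoming arrow. All are therefore reachable from that of $z$, and Lemma 3 gives:

(†) A finite rooted network whose clusters have size at most $M$ has at most $(\mu M)^d$ points.

**Lemma 4.** *Every cluster, and every finite rooted network, has at most $N$ points. In a finite network, every point lies in a self-sufficient set of size at most $N$.*

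*Proof.* We prove by induction on $j$ that if $S$ is a cluster with $|S|>N_j$ and $s\in S$, then there is an induced walk of length greater than $j$ that ends at $s$ and has all its points and bodies within $S$. Fix a ranking by which $S$ drains to $\{s\}$. For $j=0$, a point of least positive rank has a rule with body $\{s\}$, and this gives the walk.

Let $|S|>N_{j+1}$. Consider the network on $S$ consisting of the rules at points of $S$ with bodies included in $S\setminus\{s\}$. It is rooted at $s$. To see this, let $v\in D\subseteq S\setminus\{s\}$, and take a ranking by which $S$ drains to $\{v\}$. A point of $S\setminus D$ that is lowest in this ranking has a rule with body included in $D$.

By (†), this network has a cluster $S'$ with $|S'|>N_j$. Since $|S'|>1$ and no body in this network contains $s$, we have $s\notin S'$. Let $s'$ be a point of $S'$ that is lowest in the ranking fixed at the start. The induction hypothesis gives an induced walk of length greater than $j$ ending at $s'$, with points and bodies within $S'$.

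Select a rank-decreasing rule at each point of $S\setminus\{s\}$, and append a shortest walk from $s'$ to $s$ using these rules. The appended walk has positive length and is induced, as in Lemma 2. Its bodies, and so all its points after $s'$, lie below $s'$ in rank and therefore avoid $S'$. Hence the concatenation is induced, and the induction is complete.

By (N2), clusters have at most $N_{d-1}$ points. By (†), finite rooted networks have at most $N$ points. Finally, the restriction of a finite network to a minimal self-sufficient set containing $z$ is rooted at $z$. ∎

### 3.2 Compact networks

The last statement of Lemma 4 fails for infinite networks: take $X=\mathbb N$ with the rules $(u,\{v\mid v>u\})$. In this example it is restored by adding a point at infinity to $X$ and to every body. We now show that compactness always suffices.

Call a network *compact* if $X$ is a compact metric space and there is a countable family $(W_\lambda)$ of closed subsets of $X^2$ such that the rules are exactly the pairs $(u,W_\lambda(u))$. Here $W_\lambda(u)=\{v\mid(u,v)\in W_\lambda\}$ is required to be non-empty for all $u$ and $\lambda$. In a compact network the bodies are compact, and $\{u\mid W_\lambda(u)\subseteq D\}$ is open whenever $D$ is open.

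Besides the Baire category theorem, we use two standard facts [7, Sections 8 and 21]. Analytic sets have the Baire property. A set with the Baire property that is non-meagre in every non-empty open subset of an open set $U$ is comeagre in $U$.

**Lemma 5.** *In a compact network, every point $z$ lies in a self-sufficient set of size at most $N$.*

*Proof.* By Zorn's lemma and the compactness of bodies, there is a minimal closed self-sufficient set containing $z$. Restrict the network to this set, and call it $X$ again. Now *every non-empty open set not containing $z$ is entered*. If $X$ is finite, Lemma 4 applies. We assume that $X$ is infinite and derive a contradiction.

We shall use the following consequence of (N1).

(L) If $E_0\supseteq E_1\supseteq\cdots$ and there are rules $(u,B_j)$ with $B_j\subseteq E_j$ for all $j$, then some $B_j$ is included in $\bigcap_l E_l$.

Indeed, infinitely many $B_j$ come from the same set $W$ in (N1). The sets $W\setminus E_j$ increase and have fewer than $k$ points, so they are eventually constant. Thus $B_j\subseteq W\cap E_j\subseteq\bigcap_lE_l$ for a suitable large $j$.

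*Step 1: cells.* Call a dense $G_\delta$ subset of $X$ *large*. For large $G$ and $v\in G$, let $K_G(v)$ be the greatest cluster that contains $v$ and is included in $G$. It exists by Lemma 4. Put
$$I_\lambda(G)=\{v\in G\mid W_\lambda(v)\subseteq K_G(v)\}.$$
This set is monotone in $G$. It is also analytic. Membership asserts the existence of $v_1,\dots,v_N\in G$ forming a cluster that includes $\{v\}\cup W_\lambda(v)$. That is a countable Boolean combination of equations and conditions $W_{\lambda'}(v_i)\subseteq\{v_j\mid j\in J\}$, all of which are Borel.

Fix a countable base. Let $V_\lambda$ be the union of those basic open sets $O$ such that $I_\lambda(G)\cap O$ is meagre for some large $G$. Let $U_\lambda$ be the complement of the closure of $V_\lambda$. Choose one such $G$ for each such pair $(\lambda,O)$, and let $G^0$ be their intersection. For every large $G\subseteq G^0$, the set $I_\lambda(G)$ is then meagre in $V_\lambda$ and comeagre in $U_\lambda$. As $U_\lambda\cup V_\lambda$ is open and dense, we can choose large sets $G^0\supseteq G^1\supseteq\cdots$ with
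$$G^{r+1}\subseteq\big(U_\lambda\cap I_\lambda(G^r)\big)\cup\big(V_\lambda\setminus I_\lambda(G^r)\big)\qquad\text{for all }\lambda.$$
From now on let $G=\bigcap_rG^r$. For $v\in G$, the finite sets $K_{G^r}(v)$ decrease, and their eventual value is $K_G(v)$. Hence, for $v\in G$,
$$v\in U_\lambda\cup V_\lambda,\qquad\text{and}\qquad W_\lambda(v)\subseteq K_G(v)\iff v\in U_\lambda.\tag{5}$$
Call the sets $K_G(v)$ *cells*. They partition $G$ and, by maximality, form no $\to$-cycle. So Lemma 3 applies to them. The contradiction will be an infinite $\to$-path of cells.

*Step 2: attractors.* For open $O$, put $D^0=O$ and
$$D^{r+1}=D^r\cup\bigcup_\lambda\{u\in U_\lambda\mid W_\lambda(u)\subseteq D^r\},\qquad D(O)=\bigcup_rD^r.$$
Then $D(O)$ is open and drains to $O$. Since bodies are compact, $D(O)$ contains every $u\in U_\lambda$ with $W_\lambda(u)\subseteq D(O)$. In particular, $O'\subseteq D(O)$ implies $D(O')\subseteq D(O)$. We need three further properties, for open $O$ and $O'$.

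(a) A cell that meets $D(O)$ also meets $O$ and is included in $D(O)$.

(b) If $O'\cap D(O)=\emptyset$, then $D(O')\cap D(O)=\emptyset$.

(c) If $O\ne\emptyset$ and $z\notin D(O)$, then there are $\lambda$ and a non-empty open $P\subseteq V_\lambda$ such that $W_\lambda(u)\subseteq D(O)$ for all $u\in P$.

For (a), note that by (5) a cell meeting $D^{r+1}$ also meets $D^r$. So it contains some $s\in O$. It drains to $\{s\}$ by rules $(u,W_\lambda(u))$ with bodies inside the cell, and these have $u\in U_\lambda$ by (5). Hence the cell is included in $D(O)$.

For (b), a non-empty intersection would be open, and so would meet a cell. By (a), that cell would meet $O'$ and be included in $D(O)$.

For (c), some rule $(u,W_\lambda(u))$ enters $D(O)$. Then $u\notin U_\lambda$, so $u$ lies in the closure of $V_\lambda$. Intersect $V_\lambda$ with the open neighbourhood $\{u'\mid W_\lambda(u')\subseteq D(O)\}$ of $u$.

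*Step 3: a sequence of thin attractors.* Let $X_0$ be the least set that contains $z$, includes each cell that it meets, and includes each cell containing the whole body of a rule at one of its points. The bodies at $z$ contribute at most $\mu$ cells, so $X_0$ is finite by Lemma 3. Write $G$ as the intersection of open sets $H_0\supseteq H_1\supseteq\cdots$.

At stage $l=0,1,\dots$ we shall specify a non-empty open set $Q_l$ disjoint from $X_0$. We then choose a non-empty open $O_l\subseteq Q_l$ and a closed set $E_l$ including $D_l:=D(O_l)$, such that:

**(S1)** $O_l$ has diameter at most $2^{-l}$, and $E_l$ is included in $H_l$ and covered by $N$ balls of radius $2^{-l}$;

**(S2)** for each $j<l$, either $E_l\subseteq D_j$ or $D_l\cap D_j=\emptyset$;

**(S3)** $z\notin E_l$, and no rule at a point of $X_0$ has its body included in $E_l$.

To make this choice, shrink $Q_l$ to a non-empty open set $Q$ that is included in or disjoint from each earlier $D_j$. Take $v\in Q\cap G$ whose cell $K$ has the greatest possible size, say $r$. Then $K$ is disjoint from $X_0$, and by (a) we have $K\subseteq D_j$ whenever $Q\subseteq D_j$. Let $E_l$ be the closed $\varepsilon$-neighbourhood of $K$. For small $\varepsilon$, it satisfies its part of (S1) and is included in those $D_j$. By (L) and the definition of $X_0$, it also satisfies (S3).

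Take pairwise disjoint open neighbourhoods $P_1,\dots,P_r\subseteq E_l$ of the points of $K$. By (a), the open set $Q\cap\bigcap_iD(P_i)$ contains $v$. Let $O_l$ be an open neighbourhood of $v$ within it, of diameter at most $2^{-l}$. A cell meeting $D_l$ meets $O_l$. So it has at most $r$ points and meets every $P_i$, and therefore lies in $E_l$. Thus $D_l\cap G\subseteq E_l$. Since $D_l$ is open, $G$ is dense and $E_l$ is closed, $D_l\subseteq E_l$. The remaining case of (S2) follows from (b).

It remains to specify the sets $Q_l$. After stage $l$ we keep a list of indices $l_0<\dots<l_g=l$ with this invariant: the sets $D_{l_i}$ are pairwise disjoint, and for $i\ge1$ each point of $O_{l_i}$ has a rule with body included in $D_{l_{i-1}}$. By Lemma 2, $g<d$.

Begin with $Q_0=X\setminus X_0$ and the list $(0)$. After stage $l$, apply (c) to $O_l$, obtaining $\lambda$ and $P$. By (S3), $P$ is disjoint from $X_0$.

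- If $P$ meets no $D_{l_i}$, put $Q_{l+1}=P$ and append $l+1$ to the list. The invariant is preserved, by (b).
- If $P$ meets some $D_{l_i}$, put $Q_{l+1}=O_{l_i}\cap D(P)$. This is non-empty, by (a) applied to a cell meeting $P\cap D_{l_i}$. Replace $l_i,\dots,l_g$ by the single entry $l+1$. The invariant is preserved, because $O_{l+1}\subseteq O_{l_i}$ and $D_{l+1}\subseteq D_{l_i}$.

In both cases $D_{l+1}\subseteq D(P)$, so each cell included in $D_{l+1}$ meets $P\subseteq V_\lambda$. By (5) we obtain:

**(S4)** each cell $K\subseteq D_{l+1}$ contains a point with a rule whose body is included in $D_l$ but not in $K$.

*Step 4: limits.* Suppose that $J\subseteq\mathbb N$ is infinite and that the sets $D_l$, for $l\in J$, intersect pairwise. By (S2) they are nested, and $\bigcap_{l\in J}D_l=\bigcap_{l\in J}E_l$. This intersection is non-empty by compactness. By (S1), it is a subset of $G$ with at most $N$ points. By (a), it is a union of cells, each meeting $O_l$ for all $l\in J$. The diameters of the $O_l$ tend to $0$, so it is a single cell. Call a cell arising in this way a *limit cell*.

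A limit cell exists. Each stage writes to one of the $d$ positions of the list. Consider the lowest position written to infinitely often. From some stage on, its entry is only ever replaced as in the second case above, and this yields infinitely many nested sets $D_l$.

Let $K=\bigcap_{l\in J}D_l$ be any limit cell. By (S4), there is a point $u\in K$ that has, for infinitely many $l\in J$, a rule $(u,B_l)$ with $B_l\subseteq D_{l-1}$ and $B_l\not\subseteq K$. No $\mu+1$ of these bodies are pairwise disjoint. By Ramsey's theorem, infinitely many of the corresponding sets $D_{l-1}$ intersect pairwise, and so define a limit cell $K'$. By (L), one of the bodies $B_l$ is included in $K'$. Hence $K'\ne K$ and $K\to K'$.

Repeating this gives an infinite $\to$-path of cells, contrary to Lemma 3. ∎

### 3.3 Finite satisfiability

For the rest of Section 3, fix a tame $\Theta$ and a sentence $\varphi^*$ of the form (3), with $\nu$ unary predicates. Put
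$$k=\max_ik_i,\qquad d=\ell_\Theta\big((2k-1)2^\nu\big),\qquad N=N(n+1,k,d).$$
These numbers are computable from $\Theta$ and $\varphi^*$.

**Lemma 6.** *In a model of $\Psi\wedge\Theta$, there are no distinct elements $a_0,\dots,a_d$ and indices $i_0,\dots,i_{d-1}$ such that, for each $s<d$, the formula $\eta_{i_s}(a_s,a_t)$ holds for $t=s+1$ and for fewer than $k$ other values of $t$.*

*Proof.* Suppose there are. Form a graph on $\{0,\dots,d\}$ by joining each $s+1$ to those other values of $t$. Any subgraph with $r$ vertices has at most $(k-1)r$ edges, and so has a vertex of degree at most $2k-2$. Hence the graph has a proper colouring with $2k-1$ colours.

Colour $a_t$ by the colour of $t$ together with the set of unary predicates of $\varphi^*$ true at $a_t$. Suppose that $t\notin\{s,s+1\}$, that $a_t$ has the colour of $a_{s+1}$, and that $e(a_s,a_t)=e(a_s,a_{s+1})$. Then $\eta_{i_s}(a_s,a_t)$ holds, so $t$ is joined to $s+1$, which is impossible. We therefore have a $(2k-1)2^\nu$-thread of length $d$, contrary to the choice of $d$. ∎

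**Theorem 7.** *If $\Theta$ is tame, every finite model of $\varphi^*\wedge\Theta$ has a substructure with at most $N$ elements that is also a model. Hence finite satisfiability for $\mathcal{FLC}$ over $\Theta$ is decidable, by an algorithm that is uniform in tame $\Theta$.*

*Proof.* On the domain of the model, take the rules
$$\big(a,\ \{b\mid\eta_i(a,b)\}\setminus F\big)\qquad\text{where } p_i(a)\text{ holds and }|F|<k_i.$$
By Lemma 6, these form an $(n+1,k,d)$-network. A self-sufficient set $Y$ contains at least $k_i$ witnesses for each $a\in Y$ satisfying $p_i$, since otherwise we could take $F$ to be the set of its witnesses in $Y$. So every non-empty self-sufficient set induces a model. Now apply Lemmas 4 and 1. ∎

### 3.4 Satisfiability

Let $\beta=\sum_ik_i$, and divide the letters $1,\dots,\beta$ into groups of sizes $k_1,\dots,k_n$. We regard words over these letters as the nodes of a tree. A *witness tree of depth $h\le\omega$* is a map $f$, not necessarily injective, from the finite words of length at most $h$ into a model of $\Psi\wedge\Theta$, with the following property. If $|w|<h$ and $p_i(f(w))$ holds, then the elements $f(wj)$, for $j$ in the $i$th group, are distinct and satisfy $\eta_i(f(w),f(wj))$. The *root* of $f$ is the image of the empty word.

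A model of $\varphi^*\wedge\Theta$ contains witness trees of all depths. Conversely, the range of a witness tree of depth $\omega$ induces a model.

**Lemma 8.** *For all finite $c$ and $h$ there is a finite $h'$ with the following property. If the range of a witness tree of depth $h'$ is coloured with $c$ colours, then that range contains a witness tree of depth $h$, with the same root, that uses at most $N$ colours.*

*Proof.* Suppose not, and name the colours by new unary predicates. The absence of the desired tree is a universal property of the root. By the compactness theorem, there is a coloured model $\mathfrak A$ of $\varphi^*\wedge\Theta$ with an element $z$ that is not the root of any witness tree of depth $h$ using at most $N$ colours. We may take $\mathfrak A$ to be $\omega$-saturated.

Let $X$ be the space of complete first-order 1-types of the theory of $\mathfrak A$. It is compact and metrizable. For each pair $\lambda=(i,\xi)$, where $\xi(y)$ is a first-order formula, let $\omega_\lambda(x,y)$ be
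$$\Big(p_i(x)\wedge\neg\exists^{\ge k_i}y'\big(\eta_i(x,y')\wedge\xi(y')\big)\Big)\ \to\ \big(\eta_i(x,y)\wedge\neg\xi(y)\big).$$
Put $W_\lambda=\{(\mathrm{tp}(a),\mathrm{tp}(b))\mid\mathfrak A\models\omega_\lambda[a,b]\}$. This set is closed, being a continuous image of a closed set of 2-types. By saturation, for every $a$,
$$W_\lambda(\mathrm{tp}(a))=\{\mathrm{tp}(b)\mid\mathfrak A\models\omega_\lambda[a,b]\}.$$
If the antecedent of $\omega_\lambda$ fails at $a$, this body is $X$. Otherwise it is obtained from $\{\mathrm{tp}(b)\mid\eta_i(a,b)\}$ by deleting the fewer than $k_i$ types containing $\xi$, and it is non-empty since $\mathfrak A\models\varphi^*$. So (N1) holds with $n+1$ sets.

Suppose there is an induced walk of length $d$, using the relations $W_{(i_s,\xi_s)}$. None of its bodies is $X$. Lift it step by step to elements $a_0,\dots,a_d$, which are distinct because their types are. Then $\eta_{i_s}(a_s,a_{s+1})$ holds. If $\eta_{i_s}(a_s,a_t)$ holds with $t\ne s+1$, then $\xi_s(a_t)$ holds, because the walk is induced. So there are fewer than $k$ such $t$, contrary to Lemma 6. Thus we have a compact $(n+1,k,d)$-network.

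By Lemma 5, $\mathrm{tp}(z)$ belongs to a self-sufficient set $C$ of at most $N$ types. Let $\xi_0(x)$ say that $x$ has the colour of some type in $C$, and define
$$\xi_{j+1}(x):=\xi_j(x)\wedge\bigwedge_i\Big(p_i(x)\to\exists^{\ge k_i}y\big(\eta_i(x,y)\wedge\xi_j(y)\big)\Big).$$
By induction on $j$, every type in $C$ contains $\xi_j$. For if all of them contain $\xi_j$ and one violates the $i$th conjunct above, then its body for $(i,\xi_j)$ is disjoint from $C$.

In particular, $z$ satisfies $\xi_h$. We can therefore build a witness tree of depth $h$ from $z$, choosing $f(w)$ to satisfy $\xi_{h-|w|}$, and repeating the parent wherever no witness is required. It uses at most $N$ colours, a contradiction. ∎

What matters in Lemma 8 is that $N$ does not depend on $c$. We may therefore use colours to record the relations of an element to any bounded set of other elements.

The *atomic type* of a pair is the set of literals that it satisfies, including those with equality and hidden predicates. Given a coloured witness tree $f$ and a node $w$, call two nodes $u,u'$ of the subtree at $w$ *equivalent at $w$* if:

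- $f(u)$ and $f(u')$ have the same colour; and
- $(f(u),f(v))$ and $(f(u'),f(v))$ have the same atomic type, for every node $v$ outside that subtree.

The tree is *narrow* if there are at most $N$ equivalence classes at each node. In particular, a narrow tree uses at most $N$ colours.

**Lemma 9.** *Lemma 8 remains true if the tree of depth $h$ is required to be narrow.*

*Proof.* We use induction on $h$, for all $c$ simultaneously. The case $h=0$ is trivial. Let $h>0$, and let $\alpha$ be the number of atomic types of pairs. For $j=1,\dots,\beta$ in turn, put
$$c_j=c\cdot\alpha^{1+\beta N+s_1+\dots+s_{j-1}},$$
let $h_j$ be the depth supplied by the induction hypothesis for $c_j$ and $h-1$, and let $s_j$ be the number of words of length at most $h_j$. Take $h'$ from Lemma 8 for $c$ colours and depth $1+\max_jh_j$.

Given a coloured tree of depth $h'$, pass to a tree of depth $1+\max_jh_j$ using at most $N$ colours. Let $A_j$ be the range of its subtree at the node $j$, cut off at depth $h_j$.

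We choose trees $f_\beta,\dots,f_1$, in that order. To choose $f_j$, colour each element of $A_j$ by its original colour and by its atomic types with:

- the root;
- all elements of $A_1\cup\dots\cup A_{j-1}$;
- for each $i>j$, one representative from $f_i$ of each of the at most $N$ colours that $f_i$ uses in the new colouring of $A_i$.

This takes at most $c_j$ colours. By the induction hypothesis, $A_j$ contains a tree $f_j$ of depth $h-1$, with the same root as the subtree at $j$, that is narrow for this colouring. Attach $f_1,\dots,f_\beta$ to the original root. The result is a witness tree using at most $N$ of the original colours, so it has at most $N$ classes at the root.

For the other nodes, it suffices to show that elements $a,a'$ of $f_j$ with the same new colour have the same atomic type with the root and with each element $b$ of $f_i$, for $i\ne j$. This is immediate for the root and for $i<j$. For $i>j$, let $b'$ represent the colour of $b$. Then $b$ and $b'$ have the same atomic types with all elements of $A_j$. Hence $(a,b)$, $(a,b')$, $(a',b')$ and $(a',b)$ all have the same atomic type. ∎

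**Theorem 10.** *If $\Theta$ is tame, satisfiability for $\mathcal{FLC}$ over $\Theta$ is decidable, by an algorithm that is uniform in tame $\Theta$.*

*Proof.* By Lemma 1, it suffices to test $\varphi^*\wedge\Theta$. Consider a witness tree $f$ that is narrow for the one-colour colouring, and number the classes at each node with numbers from $1,\dots,N$. Label each node $w$ with:

1. the atomic type of $(f(w),f(w))$, and the number of the class of $w$ at $w$;
2. for each letter $j$, the map taking each class at $wj$ to the class at $w$ that includes it;
3. for each $j$, the atomic types between $f(w)$ and each class at $wj$;
4. for $j\ne j'$, the atomic types between each class at $wj$ and each class at $wj'$.

These data are well defined, by the definition of equivalence. Unused entries are filled in arbitrarily. The labels come from a computable finite alphabet.

They determine the atomic type of $(f(u),f(v))$ for all nodes $u\ne v$. Let $w$ be the longest common prefix of $u$ and $v$. Use the maps in item 2 to find the classes of $u$ and $v$ at the relevant children of $w$, and consult item 3 or 4 at $w$.

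The same recipe turns *any* labelling of the infinite tree into a structure on the set of nodes, with a binary relation $\approx$ in place of equality. The relations of this structure are definable from the labelling in monadic second-order logic. So we can write a monadic second-order sentence asserting that there is a labelling whose structure satisfies the equality axioms for $\approx$, the sentence $\Psi\wedge\Theta$, and the witness condition at every node, all with $\approx$ for equality.

If this sentence is true, the quotient by $\approx$ is a model of $\varphi^*\wedge\Theta$. Conversely, if $\varphi^*\wedge\Theta$ has a model, Lemma 9 gives narrow trees of all finite depths. By König's lemma, some labelling of the infinite tree agrees, up to each depth, with the labellings of arbitrarily deep narrow trees. Any violation of the stated conditions would be visible at a finite depth, so there is none.

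The monadic second-order theory of the infinite $\beta$-ary tree is decidable, uniformly in $\beta$ [17]. This completes the proof. ∎

## 4 Fluted logic over wild classes

In a wild class, a fluted formula can step along a thread. A universal sentence can then use pairs of elements of the thread as a grid.

**Theorem 11.** *If $\Theta$ is wild, it has a strengthening over which both satisfiability and finite satisfiability for $\mathcal{FL}^2$ are undecidable.*

*Proof.* For some $c$, the models of $\Theta$ contain $c$-threads of all lengths. Doubling $c$, we may assume that consecutive elements have different colours. Each thread induces a finite model of $\Theta$. By compactness, some model of $\Theta$ consists of an infinite thread $a_0,a_1,\dots$ of this kind.

Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write its configurations over an alphabet $\Gamma$ of tape symbols and *head symbols*, the latter also recording the state. We assume that cell $0$ holds a marker $\vdash$ and is never visited, that the head starts at cell $1$, that inputs contain no blanks, and that halting configurations repeat forever. A function $\delta:\Gamma^3\to\Gamma$ gives the next content of a cell from the contents of that cell and its two neighbours.

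Take new unary predicates $\mathit{first}$, $\mathit{last}$, $\mathit{halt}$, $\mathit{col}_i$, $\mathit{tag}_{i,e}$ and $\mathit{init}_s$, for $1\le i\le c$, $e\subseteq\sigma$ and $s\in\Gamma$. Take new hidden predicates $<$ and $C_s$, reading $C_s(x,y)$ as "cell $x$ holds $s$ at time $y$". Define
$$\mathit{step}_{i,e}(x,y):=\mathit{col}_i(y)\wedge\bigwedge_{R\in e}R(x,y)\wedge\bigwedge_{R\in\sigma\setminus e}\neg R(x,y),$$
$$\mathit{next}(x,y):=\bigvee_{i,e}\big(\mathit{tag}_{i,e}(x)\wedge \mathit{step}_{i,e}(x,y)\big).$$
Let $\Theta'$ be the universal sentence stating the following.

1. The relation $<$ is a strict partial order including $\mathit{next}$. An element satisfies $\mathit{last}$ exactly when it has no tag.
2. Each pair satisfies exactly one $C_s$.
3. $\mathit{first}(y)\wedge \mathit{init}_s(x)\to C_s(x,y)$, and $\mathit{first}(x)\to C_\vdash(x,y)$.
4. If $\mathit{next}(x,x')$, $\mathit{next}(x',x'')$ and $\mathit{next}(y,y')$, then $C_s(x,y)\wedge C_{s'}(x',y)\wedge C_{s''}(x'',y)$ implies $C_{\delta(s,s',s'')}(x',y')$.
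5. If $\mathit{last}(x')$, then cell $x'$ is always blank, and no cell $x$ with $\mathit{next}(x,x')$ ever holds a head symbol.
6. For a head symbol $s$, the atom $C_s(x,y)$ implies $\mathit{halt}(y)$ if the state in $s$ is halting, and $\neg \mathit{halt}(y)$ otherwise.

Given an input $w$, write its initial configuration as $s_0\cdots s_r$ followed by blanks, where $s_r$ is blank. With fresh unary predicates $q_0,\dots,q_r$, let $\varphi_w$ be the conjunction, over all $i$, $e$ and $j$, of the $\mathcal{FL}^2$-sentences
$$\exists x(\mathit{first}(x)\wedge q_0(x)),\qquad\forall x(q_j(x)\to \mathit{init}_{s_j}(x)),\qquad\forall x\big(\mathit{tag}_{i,e}(x)\to\exists y\ \mathit{step}_{i,e}(x,y)\big),$$
$$\forall x\Big(q_j(x)\wedge \mathit{tag}_{i,e}(x)\to\forall y\big(\mathit{step}_{i,e}(x,y)\to q_{\min(j+1,r)}(y)\big)\Big).$$

A model of $\varphi_w\wedge\Theta'$ contains a $\mathit{next}$-path $b_0,b_1,\dots$ that starts in $\mathit{first}\wedge q_0$ and is either infinite or ends in an element $b_\ell$ satisfying $\mathit{last}$. In a finite model it must end, by item 1. By induction on $t$, the pairs $(b_s,b_t)$ display the configuration at time $t$. When the path is finite, item 5 ensures that the input fits and that the head stays to the left of cell $\ell-1$, so the induction is valid at the right border too. This proves the "only if" directions of the following claims.

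- $\varphi_w\wedge\forall x(\neg \mathit{last}(x)\wedge\neg \mathit{halt}(x))$ is satisfiable over $\Theta\wedge\Theta'$ if and only if the machine does not halt on $w$.
- $\varphi_w\wedge\forall x(\mathit{last}(x)\to \mathit{halt}(x))$ is finitely satisfiable over $\Theta\wedge\Theta'$ if and only if the machine halts on $w$.

For the converses, take the infinite thread or a sufficiently long finite thread, respectively. Interpret the $\mathit{col}_i$ by its colouring, and tag each non-final $a_s$ with the colour of $a_{s+1}$ and the set $e(a_s,a_{s+1})$. Then $\mathit{next}(a_s,a_t)$ holds exactly when $t=s+1$. Interpret $<$ by the order of the thread, and the remaining predicates according to the run. ∎

Theorems 7, 10 and 11 yield the dichotomy.

**Corollary 12.** *For a frame condition $\Theta$, the following are equivalent:*

1. *$\Theta$ is tame;*
2. *satisfiability for $\mathcal{FLC}$ is decidable over every strengthening of $\Theta$;*
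3. *finite satisfiability for $\mathcal{FLC}$ is decidable over every strengthening of $\Theta$.*

*The same holds with $\mathcal{FL}^2$ in place of $\mathcal{FLC}$.*

## 5 Fluted logic over transitive frames

It remains to check that transitivity is tame. The argument covers a more general law at no extra cost. For $p\ge1$, let $\Theta_p$ say that whenever there is a $T$-walk of length $p+1$ from $x$ to $y$, then $T(x,y)$ holds. Thus $\Theta_1$ is transitivity. In a model of $\Theta_p$, the same conclusion holds for every walk of positive length congruent to $1$ modulo $p$.

**Lemma 13.** *For $\sigma=\{T\}$, each $\Theta_p$ is tame.*

*Proof.* Consider a $c$-thread $a_0,\dots,a_\ell$. Replacing $c$ by $cp$, assume that the colour of $a_s$ determines $s$ modulo $p$. Cut the thread between $a_s$ and $a_{s+1}$ whenever $T(a_s,a_{s+1})$ fails. This divides it into *segments*.

Each segment has at most $c+1$ elements. Otherwise it would contain $a_s$, $a_{s+1}$ and $a_t$, with $t>s+1$ and $\gamma(a_t)=\gamma(a_{s+1})$. Then $t-s\equiv1\pmod p$, so $T(a_s,a_t)$ holds, contrary to the definition of a thread. It remains to bound the number of segments.

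Let $f_j$ and $g_j$ be the first and last elements of the $j$th segment, and put $w_j=\gamma(f_j)$. Write $a\rightsquigarrow b$ if there is a possibly empty $T$-walk from $a$ to $b$ within the thread, each step of which raises the index by $1$ modulo $p$. Clearly $f_j\rightsquigarrow g_j$. Since $T(g_j,f_{j+1})$ fails, the definition of a thread gives
$$g_j\rightsquigarrow f_l\qquad\text{whenever } l\ne j+1\text{ and }w_l=w_{j+1}.\tag{6}$$

Suppose that there are at least $(c+1)(c^{c+1}+1)$ segments. Then the word $w_0w_1\cdots$ contains two disjoint identical blocks of length $c+1$. Hence it contains disjoint occurrences $w_i\cdots w_{i+q}$ and $w_j\cdots w_{j+q}$ of the same factor, with $q\ge1$ and $w_i=w_{i+q}$. Using (6), we move forward through this factor, changing occurrence at every step:
$$g_i\rightsquigarrow f_{j+1}\rightsquigarrow g_{j+1}\rightsquigarrow f_{i+2}\rightsquigarrow g_{i+2}\rightsquigarrow\cdots.$$
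After $q-1$ changes we are at $g_l$, with $l\in\{i+q-1,\,j+q-1\}$. Now $w_{l+1}=w_j$ and $j\ne l+1$. So (6) gives
$$g_l\rightsquigarrow f_j\rightsquigarrow g_j\rightsquigarrow f_{i+1}.$$
The elements $g_i$ and $f_{i+1}$ are consecutive on the thread, so this walk between them has positive length congruent to $1$ modulo $p$. Hence $T(g_i,f_{i+1})$ holds, although we cut the thread there. ∎

**Theorem 14.** *Let $\sigma=\{T\}$.*

1. *Given an $\mathcal{FLC}$-sentence $\varphi$ and a frame condition $\Theta$ that shares no binary predicate other than $T$ with $\varphi$, it is decidable whether $\varphi\wedge\Theta$ has a model in which $T$ is transitive, and whether it has a finite such model.*
2. *From $\varphi$ one can compute a number $N$ such that every finite transitive frame $(A,T)$ that expands to a model of $\varphi$ has a substructure with at most $N$ elements that also does so.*
3. *Satisfiability for $\mathcal{FLC}$ is decidable over every decidable class of finite transitive frames that is closed under isomorphism and substructures.*

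*The same statements hold with any $\Theta_p$ in place of transitivity.*

*Proof.* By Lemma 13, $\Theta_p\wedge\Theta$ is tame, so Theorems 7 and 10 give part 1. Part 2 follows from Lemma 1 and Theorem 7. For part 3, inspect the members of the class with at most $N$ elements. ∎

Part 1 covers every class of partial orders or preorders defined by finitely many forbidden finite substructures. Examples are linear orders, forests, interval orders, semiorders, series-parallel orders, and orders of bounded width or height. It also covers the orders of dimension at most $r$, since the $r$ linear orders can be hidden predicates. Part 3 requires no axiomatization. It applies, for instance, to finite sets of discs ordered by inclusion, and to finite subsets of Minkowski space of a fixed dimension under the causal order. In both cases membership is decidable, because the theory of the real field is.

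Tameness also holds in classes that are not defined by transitivity.

**Corollary 15.** *Suppose that, for every finite set of labels, the finite labelled models of a frame condition $\Theta$ contain no infinite antichain under label-preserving embeddings. Then satisfiability and finite satisfiability for $\mathcal{FLC}$ are decidable over every strengthening of $\Theta$.*

*Proof.* Label each element of a $c$-thread by its colour, by its tag as in the proof of Theorem 11, and by whether it is first or last. An embedding between labelled threads preserves the first element, successors and the last element. So threads of different lengths are incomparable, and $\Theta$ is tame. ∎

By Kruskal's tree theorem [8], this applies, for example, to cographs and to any fixed number of nested equivalence relations.

Finally, the criterion shows why Theorem 14 needs both flutedness and the restriction to one relation.

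- Suppose $\sigma$ consists of a strict partial order and its converse. The fence $a_0<a_1>a_2<a_3>\cdots$, coloured by index modulo $3$, contains threads of every length. By Theorem 11, part 1 of Theorem 14 fails for two-variable logic, although that logic is decidable over the class of all transitive relations [9].
- Suppose $\sigma$ consists of two equivalence relations. A path whose edges belong alternately to the two relations is a $1$-thread. So the condition that two relations are equivalences is wild, and therefore so is the condition that they are transitive.

## 6 Conclusions

We have characterized the frame conditions under which fluted logic remains decidable after every universal strengthening. They are those that exclude long threads, and the same criterion governs satisfiability and finite satisfiability. One transitive relation meets the criterion. A second transitive relation, or access to the converse of the first, violates it.

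The dichotomy concerns all strengthenings together. A wild condition may itself have decidable satisfiability problems, as the trivially true condition does. We have not determined whether tameness is decidable from $\Theta$, nor the complexity of the problems in Theorem 14 for a fixed number of variables. The restriction of frame conditions to predicates of arity at most two is used only in Lemma 9 and Theorem 10, and we do not settle whether it can be removed there.
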